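# Event-triggered boundary control of constant-parameter reaction–diffusion PDEs: the critical triggering threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the triggering threshold $\rho$ can be when a backstepping controller with target damping $c\ge0$ is emulated for $u_t=\theta u_{xx}+\lambda u$, with $\lambda\ge\theta\pi^2$ and Dirichlet actuation. The triggering rule of Espitia, Karafyllis and Krstic (arXiv:1909.10472) is shown to give asymptotic stability for no threshold. We repair it with a forgetting factor, which preserves a uniform dwell-time. Let $a=(\lambda+c)/\theta$. Global exponential stability in $L^2$ holds for every positive forgetting rate if $\rho$ is below an absolute multiple of $\sqrt a$, and for all sufficiently large rates if $\rho\le\sqrt a$. Above a larger absolute multiple of $\sqrt a$, no rate gives stability. For fixed $c/\theta$, the earlier small-gain condition only allows $\rho=O(a^{-1/2})$. For $\lambda\ge9\pi^2\theta$ and $c\le\theta/2$, we find the critical threshold in closed form.

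## 1 Introduction

In event-triggered control, the input is held constant until the error caused by holding it exceeds a threshold [15], [4]. The threshold determines how much error is tolerated, so it is important to know how large it can be.

For parabolic PDEs, sampled-data boundary control is analyzed in [6]. Building on that work, Espitia, Karafyllis and Krstic [3] emulate the backstepping controller of [14] under Dirichlet actuation. They prove a uniform dwell-time and state global exponential stability under a small-gain condition. Dynamic triggering with Robin actuation is treated in [13], and periodic, self-triggered, performance-barrier and adaptive designs in [11], [12], [17]. Modal designs and input delays are considered in [8] and [9].

For abstract systems, Wakaiki and Sano [16] study thresholds proportional to the current state or to the last sampled state. In the second case, for bounded control operators, they also impose a maximal inter-event time. Recent results for bounded control operators are in [2] and [1]. The latter adds a decaying internal variable to a relative threshold.

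These works give sufficient conditions. To our knowledge, neither the largest admissible threshold of an emulated backstepping controller nor its order of magnitude is known. Moreover, the stability theorem of [3] needs a correction, because its threshold remembers the last sampled state indefinitely. All references to [3] are to the arXiv version.

Let $\rho$ be the threshold and $a=(\lambda+c)/\theta$, where $\lambda\ge\theta\pi^2$ and $c\ge0$. Our contributions are the following.

- For every threshold, the rule of [3] has a solution that converges to a nonzero steady state. Hence [3, Theorem 2] is false as stated (Theorem 3(i)).
- With a forgetting factor of any positive rate, we obtain a uniform dwell-time, and global exponential stability under a condition strictly weaker than that of [3]. The admissible range has order $\sqrt a$, instead of $a^{-1/2}$ for fixed $c/\theta$. For sufficiently large rates, $\rho\le\sqrt a$ suffices (Theorems 1 and 2).
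- The order $\sqrt a$ is optimal, uniformly in all parameters. For $\lambda\ge9\pi^2\theta$ and $c\le\theta/2$, we give an explicit condition on $\rho$ that is necessary and sufficient for some rate to yield stability (Theorem 3 and Corollary 2).

Section 2 describes the problem. Section 3 contains the triggering rule and the main results. Section 4 gives numerical examples and Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and the induced operator norm, $\langle f,g\rangle=\int_0^1fg$, and $u[t]=u(t,\cdot)$. Set $\phi_n(x)=\sqrt2\sin(n\pi x)$ and $f_n=\langle f,\phi_n\rangle$. The Bessel and modified Bessel functions of order one are $J_1$ and $I_1$. For $\zeta\in\mathbb C$,
$$S_\zeta(x)=\frac{\sinh(\sqrt\zeta\,x)}{\sqrt\zeta}=x\prod_{n\ge1}\Big(1+\frac{\zeta x^2}{n^2\pi^2}\Big).$$

## 2 Preliminaries and problem description

Consider
$$u_t=\theta u_{xx}+\lambda u,\qquad u(t,0)=0,\qquad u(t,1)=U_d(t),\qquad u[0]=u_0\in L^2(0,1).\tag{1}$$
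As in [3], the open loop is not asymptotically stable: $\lambda\ge\theta\pi^2$. Fix $c\ge0$ and let $a=(\lambda+c)/\theta$. The nominal feedback [14] is $U(t)=\langle k,u[t]\rangle$, where
$$k=K(1,\cdot),\qquad K(x,y)=-ay\,\frac{I_1\big(\sqrt{a(x^2-y^2)}\big)}{\sqrt{a(x^2-y^2)}}.$$

Rescaling time divides $\lambda$, $c$ and all rates by $\theta$, and changes neither $k$ nor the threshold. **From now on $\theta=1$**, so that $\lambda\ge\pi^2$ and $a=\lambda+c$.

The transformation $(Tf)(x)=f(x)-\int_0^xK(x,y)f(y)\,dy$ is boundedly invertible on $L^2(0,1)$. It satisfies $(Tf)''=T(f''+af)$ for $f\in C^2([0,1])$ with $f(0)=0$ [14], [10]. Since $TS_\zeta$ has value $0$ and slope $1$ at $x=0$,
$$TS_\zeta=S_{\zeta+a},\qquad \langle k,S_\zeta\rangle=S_\zeta(1)-S_{\zeta+a}(1).\tag{2}$$
In particular $k_n=-\sqrt2\,n\pi\,S_{a-n^2\pi^2}(1)$, and $k_1\neq0$.

For $f\in C^1([0,1])$ with $f(0)=0$, integration by parts gives
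$$(-1)^{n+1}n\pi f_n\to\sqrt2\,f(1).\tag{3}$$
As $k(0)=0$ and $k(1)=-a/2$, we have $\kappa:=\sup_nn\pi|k_n|<\infty$, and $k_n\ne0$ for large $n$.

### 2.1 Emulation of the backstepping design

Given event times $0=t_0<t_1<\dots$, set
$$U_d(t)=U_j:=\langle k,u[t_j]\rangle\quad\text{on }[t_j,t_{j+1}),\qquad d(t)=U_d(t)-U(t).$$
For any piecewise constant input $U_d$, the function $w=Tu$ solves the target system
$$w_t=w_{xx}-cw,\qquad w(t,0)=0,\qquad w(t,1)=d(t).\tag{4}$$
With $\mu_n=\lambda-n^2\pi^2$ and $b_n=(-1)^{n+1}\sqrt2\,n\pi$, the Fourier coefficients satisfy
$$\dot u_n=\mu_nu_n+b_nU_d,\qquad \dot w_n=-(n^2\pi^2+c)w_n+b_nd.\tag{5}$$

### 2.2 Well-posedness between events

**Proposition 1** ([6, Theorem 2.1], [3, Proposition 1]). *For every $u[t_j]\in L^2(0,1)$, system (1) with $U_d\equiv U_j$ has a unique solution $u\in C^0([t_j,\infty);L^2(0,1))$ that is $C^1$ on $(t_j,\infty)\times[0,1]$ and has $u[t]\in C^2([0,1])$ for $t>t_j$.*

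The closed loop is called *globally exponentially stable* (GES) if there are $M,\sigma>0$ such that $\|u[t]\|\le Me^{-\sigma t}\|u_0\|$ for all $u_0\in L^2(0,1)$ and $t\ge0$.

## 3 Event-triggered boundary control and main results

**Definition 1.** Let $\rho>0$ be the threshold and $\eta\ge0$ the forgetting rate. After $t_j$ the control is held at $U_j$, and
$$t_{j+1}=\inf\Big\{t>t_j:\ |d(t)|>\rho\big(\|u[t]\|+e^{-\eta(t-t_j)}\|u[t_j]\|\big)\Big\},\tag{6}$$
with $\inf\emptyset=\infty$.

The rule of [3] is the case $\eta=0$, $\rho=\beta\|k\|$. The factor $e^{-\eta(t-t_j)}$ plays the role of the maximal inter-event time in [16] and of the decaying variable in [1]. By (6) and continuity,
$$|d(t)|\le\rho\big(\|u[t]\|+e^{-\eta(t-t_j)}\|u[t_j]\|\big)\quad\text{on }[t_j,t_{j+1}),\tag{7}$$
$$|U_{j+1}-U_j|\ge\rho\|u[t_{j+1}]\|\quad\text{if }t_{j+1}<\infty.\tag{8}$$

### 3.1 Exclusion of the Zeno phenomenon

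The first lemma is a quantitative form, for our system, of [16, Lemma 3.5].

**Lemma 1.** *Let $D=\kappa(1+2\|k\|)+2\lambda^{1/4}\|k\|$. While the control is held at $U_j$,*
$$|d(t_j+\tau)|\le D\tau^{1/4}\|u[t_j]\|,\qquad0\le\tau\le1/\lambda.$$

*Proof.* By (5),
$$-d(t_j+\tau)=\sum_nk_n(e^{\mu_n\tau}-1)u_n(t_j)+U_j\sum_nk_nb_n\int_0^\tau e^{\mu_ns}ds.$$
For $\lambda\tau\le1$ we have
$$|e^{\mu_n\tau}-1|\le2\lambda\tau+\min\{1,n^2\pi^2\tau\},\qquad\int_0^\tau e^{\mu_ns}ds\le e\min\{\tau,(n\pi)^{-2}\}.$$
Comparison with an integral gives $\sum_n\min\{\tau,(n\pi)^{-2}\}\le2\sqrt\tau/\pi$. By Cauchy–Schwarz,
$$|d(t_j+\tau)|\le\big(2\lambda\tau\|k\|+\kappa\tau^{1/4}+3\kappa\|k\|\sqrt\tau\big)\|u[t_j]\|.$$
It remains to use $\lambda\tau\le(\lambda\tau)^{1/4}$ and $3\tau^{1/4}\le3/\sqrt\pi<2$. ∎

**Theorem 1.** *For all $\rho>0$, $\eta\ge0$ and $u_0\in L^2(0,1)$,*
$$t_{j+1}-t_j\ge\tau_*:=\min\{1/\lambda,\ 1/\eta,\ (\rho/(3D))^4\},$$
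*where $1/0=\infty$.*

*Proof.* If $t-t_j\le\tau_*$, Lemma 1 gives $|d(t)|\le\frac\rho3\|u[t_j]\|\le\rho e^{-\eta(t-t_j)}\|u[t_j]\|$. The inequality in (6) therefore does not hold. ∎

**Corollary 1.** *The closed loop has a unique solution $u\in C^0([0,\infty);L^2(0,1))$ with the regularity of Proposition 1 between events.*

*Proof.* Apply Proposition 1 on successive intervals. By Theorem 1, they cover $[0,\infty)$. ∎

### 3.2 Stability result

The analysis in [3] multiplies the gain of (4) by the bound $\tilde L=1+\|L\|_{L^2}$ for $\|T^{-1}\|$, where $L$ is the inverse kernel. This factor is unnecessary. The proof uses the classical link between Volterra transformations and wave equations.

**Lemma 2.** $\|T^{-1}\|\le1$.

*Proof.* By density, it suffices to consider finite real sums $w=\sum_np_nS_{-n^2\pi^2}$. By (2), $u=T^{-1}w=\sum_np_nS_{-n^2\pi^2-a}$. Define
$$\Psi(x,y)=\sum_np_nS_{-n^2\pi^2-a}(x)\,S_{-n^2\pi^2}(y).$$
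Then $\Psi$ vanishes on both axes, $\Psi_x(0,y)=w(y)$, $\Psi_y(x,0)=u(x)$, and $\Psi_{xx}-\Psi_{yy}+a\Psi=0$. Multiplying this equation by $2(\Psi_x+\Psi_y)$ gives
$$(\partial_x-\partial_y)(\Psi_x+\Psi_y)^2+a(\partial_x+\partial_y)\Psi^2=0.$$
Integration over the triangle $x,y\ge0$, $x+y\le1$ yields
$$\|w\|^2-\|u\|^2=2a\int_0^1\Psi(x,1-x)^2dx\ge0.\qquad∎$$

We now estimate the map from $d$ to $u$ directly. Let
$$\tilde h(t)=\sum_nb_ne^{-(n^2\pi^2+c)t}\phi_n,\qquad h(t)=T^{-1}\tilde h(t).$$
By (5) and Lemma 2, for any piecewise constant input,
$$u[t]=u^f[t]+\int_0^th(s)\,d(t-s)\,ds,\qquad\|u^f[t]\|\le\|T\|e^{-\pi^2t}\|u_0\|.\tag{9}$$
Moreover,
$$\|h(t)\|\le\|\tilde h(t)\|\le t^{-3/4}e^{-4t},\tag{10}$$
because
$$\|\tilde h(t)\|^2\le e^{-\pi^2t}\frac4{et}\sum_ne^{-n^2\pi^2t/2}\le\frac{4}{e\sqrt{2\pi}}\,t^{-3/2}e^{-\pi^2t}.$$

The Laplace transform of $\tilde h$ is $\sum_nb_n\phi_n/(s+c+n^2\pi^2)=S_{s+c}/S_{s+c}(1)$. By (2), that of $h$ is
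$$H(s)=S_{s-\lambda}/S_{s+c}(1).$$
Define the static, energy and peak gains
$$g_0=\|H(0)\|,\qquad g_2=\sup_{\omega\in\mathbb R}\|H(i\omega)\|,\qquad g_\infty=\sup_{|v|\le1}\Big\|\int_0^\infty h(s)v(s)\,ds\Big\|,$$
where $v$ ranges over real measurable functions. Let $\gamma_0=\|S_c\|/S_c(1)$ be the static gain of (4). Explicitly,
$$g_0^2=\frac1{2\lambda S_c(1)^2}\Big(1-\frac{\sin2\sqrt\lambda}{2\sqrt\lambda}\Big).\tag{11}$$

The next inequality has the form of Kalman's return difference inequality [5].

**Lemma 3.** *For every real $\omega$, $\ |H(i\omega)(1)|^2+a\|H(i\omega)\|^2<1$. In particular $g_2<a^{-1/2}$.*

*Proof.* By symmetry, take $\omega\ge0$. For real $y$, write $2\sqrt{y+i\omega}=A+iB$ with $A,B\ge0$. Then $A^2-B^2=4y$, $AB=2\omega$, and
$$|S_{y+i\omega}(x)|^2=\frac{2(\cosh Ax-\cos Bx)}{A^2+B^2},\tag{12}$$
read as $x^2$ if $A=B=0$. The Laplace transform of (12) in $x\ge0$ is $2z/(z^4-4yz^2-4\omega^2)$.

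Let $F=|S_{i\omega-\lambda}|^2$ and $G=|S_{i\omega+c}|^2$, and denote Laplace transforms by hats. Then $1/\hat F-1/\hat G=2az$. Using $\hat G=\hat F+2az\hat F\hat G$ twice,
$$\hat G=\hat F+2az\hat F^2+4a^2z^2\hat F^2\hat G.$$
The transform of $x\int_0^xF$ is $-(\hat F/z)'=(2z+4\lambda/z)\hat F^2$. Since $G(0)=G'(0)=0$, we obtain
$$G(x)-F(x)-ax\int_0^xF=4a\,\big(F*F*(aG''-\lambda)\big)(x),\tag{13}$$
where $*$ is convolution on the half-line.

For $y=c\ge0$ we have $A\ge B$, so
$$A^2\cosh Ax+B^2\cos Bx\ge A^2+B^2+\tfrac12(A^4-B^4)x^2\ge A^2+B^2.$$
Hence $G''\ge2$ and $aG''-\lambda>0$. The right side of (13) is thus positive at $x=1$, and division by $G(1)$ proves the inequality. The supremum defining $g_2$ is attained because $h$ is integrable, which gives the last claim. ∎

**Lemma 4.** *Let $q(t)=\langle k,h(t)\rangle$ for $t>0$ and $q(t)=0$ for $t\le0$. There is an absolute constant $C_0\ge1$ such that, for all $\tau>0$,*
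$$g_\infty\le\min\{\gamma_0,\ C_0/\sqrt a\},\qquad\int_{\mathbb R}|q(t+\tau)-q(t)|\,dt\le C_0a\sqrt\tau.$$

*Proof.* The maximum principle for (4) gives $\tilde h\ge0$. For $|v|\le1$ we therefore have $|\int_0^\infty\tilde hv|\le\int_0^\infty\tilde h=S_c/S_c(1)$ pointwise. Lemma 2 yields $g_\infty\le\gamma_0$.

Below, $C$ denotes absolute constants. Let $\mathcal C$ be the upward contour formed by the segment from $-1-i\sqrt3$ to $-1+i\sqrt3$ and the rays $re^{\pm2\pi i/3}$, $r\ge2$. On $\mathcal C$ we have $r:=|\zeta|\ge1$ and $\operatorname{Re}\zeta\le-r/2$. Taking residues in each Fourier coefficient of $\tilde h$ and applying $T^{-1}$ gives
$$h(t)=\frac{e^{-ct}}{2\pi i}\int_{\mathcal C}e^{\zeta t}E(\zeta)\,d\zeta,\qquad E(\zeta)=\frac{S_{\zeta-a}}{S_\zeta(1)}.\tag{14}$$

On the segment, $|\zeta-a|\ge a$, $\operatorname{Re}\sqrt{\zeta-a}\le1$ and $|S_\zeta(1)|\ge1/C$. Hence $|E(\zeta)(x)|\le C/\sqrt a$ there.

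On the rays, $|S_\zeta(1)|\ge e^{\sqrt r/2}/(C\sqrt r)$ and $|\zeta-a|\ge r+a/2$. Write $\sqrt{\zeta-a}=\alpha+i\nu$ with $\alpha\ge0$. Then
$$\nu^2=\tfrac12\big(|\zeta-a|+a+r/2\big)\ge\tfrac34(r+a),\qquad\alpha|\nu|=\tfrac{\sqrt3}4r.$$
It follows that
$$\alpha\le\bar\alpha:=\frac r{2\sqrt{r+a}},\qquad\frac{\sqrt r}2-\bar\alpha\ge\frac{a\sqrt r}{4(r+a)}.$$
Consequently,
$$|E(\zeta)(x)|\le C\sqrt{\frac r{r+a}}\,\exp\Big(-\frac{a\sqrt r}{4(r+a)}-\bar\alpha(1-x)\Big).\tag{15}$$
Thus $\|E(\zeta)\|\le C\sqrt{r/a}\,e^{-\sqrt r/8}$ for $r\le a$, and $\|E(\zeta)\|\le Cr^{-1/4}e^{-a/(8\sqrt r)}$ for $r\ge a$. Inserting these bounds in (14), with the substitution $r=a^2r'$ in the second range, gives
$$g_\infty\le\int_0^\infty\|h(t)\|\,dt\le\frac1\pi\int_{\mathcal C}\|E(\zeta)\|\frac{|d\zeta|}r\le\frac C{\sqrt a}.$$

Next, by (2),
$$\langle k,E(\zeta)\rangle=E(\zeta)(1)-1=\prod_n\Big(1-\frac a{\zeta+n^2\pi^2}\Big)-1.$$
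We claim that its modulus is at most $Ca/\sqrt r$ on $\mathcal C$. For $r\le a^2$, this follows from $|E(\zeta)(1)|\le C$. For $r\ge a^2$, we have $|\zeta+n^2\pi^2|\ge(r+n^2\pi^2)/2$. So $\sum_na/|\zeta+n^2\pi^2|\le a/\sqrt r\le1$, and the modulus is at most $e^{a/\sqrt r}-1\le2a/\sqrt r$.

Differentiating (14) now gives
$$|q'(t)|\le Ca\,e^{-ct}\big(t^{-3/2}+ct^{-1/2}\big)\le Ca\,t^{-3/2}.$$
Since $q(t)\to0$ as $t\to\infty$, also $|q(t)|\le Ca\,t^{-1/2}$. Therefore
$$\int_{\mathbb R}|q(t+\tau)-q(t)|\,dt\le Ca\int_0^\tau\frac{dt}{\sqrt t}+Ca\int_0^\infty\Big(\frac1{\sqrt t}-\frac1{\sqrt{t+\tau}}\Big)dt=4Ca\sqrt\tau.\qquad∎$$

**Theorem 2.** *Let $\lambda\ge\pi^2$ and $c\ge0$, and consider (1) under Definition 1.*

*(i) If $2\rho g_\infty<1$, the closed loop is GES for every $\eta>0$. This holds in particular if*
$$\rho<\max\Big\{\frac1{2\gamma_0},\ \frac{\sqrt a}{2C_0}\Big\}.$$

*(ii) If $\rho g_2<1$, the closed loop is GES for every $\eta\ge\eta_0$, with $\eta_0$ given in (17). This holds in particular if $\rho\le\sqrt a$.*

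*Proof.* The particular cases follow from Lemmas 4 and 3. By (10),
$$\int_0^\infty(e^{\varepsilon t}-1)\|h(t)\|\,dt\le\varepsilon\int_0^\infty t^{1/4}e^{-2t}dt\le\frac\varepsilon2,\qquad0\le\varepsilon\le2.\tag{16}$$
For the number $\sigma$ chosen below, let $Y(t)=\sup_{0\le s\le t}e^{\sigma s}\|u[s]\|$.

(i) We use the weighted small-gain argument of [6], [3]. Choose $0<\sigma\le\min\{1,\eta\}$ such that $\Phi:=2\rho(g_\infty+\sigma/2)<1$. Because $\sigma\le\eta$, (7) gives $e^{\sigma t}|d(t)|\le2\rho Y(t)$. By (9) and (16),
$$Y(t)\le\|T\|\|u_0\|+\Phi Y(t).$$
Hence GES holds with $M=\|T\|/(1-\Phi)$.

(ii) We combine an $L^2$ small-gain estimate [18] with the smoothing bound (10). Choose $\sigma\in(0,1]$ such that $\Phi:=\rho(g_2+\sigma)<1$, and set
$$\delta=\min\Big\{\rho,\frac{(1-\Phi)\sqrt\sigma}{128\rho}\Big\},\qquad\tau_1=\min\Big\{\frac1\lambda,\Big(\frac\delta{2D}\Big)^4\Big\},\qquad\eta_0=\sigma+\frac{\ln(\rho/\delta)}{\tau_1}.\tag{17}$$

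Let $\eta\ge\eta_0$, $t\in[t_j,t_{j+1})$ and $\tau=t-t_j$. If $\tau\le\tau_1$, Lemma 1 gives $|d(t)|\le\frac\delta2\|u[t_j]\|\le\delta e^{-\sigma\tau}\|u[t_j]\|$. If $\tau\ge\tau_1$, then $\rho e^{-\eta\tau}\le\delta e^{-\sigma\tau}$ and we use (7). In both cases,
$$|d(t)|\le\rho\|u[t]\|+\delta e^{-\sigma t}Y(t)\le2\rho e^{-\sigma t}Y(t).\tag{18}$$

Let $|\cdot|_t$ be the norm in $L^2((0,t),e^{4\sigma s}ds)$, for scalar or $L^2(0,1)$-valued functions. By (16), the Fourier transform of $e^{2\sigma s}h(s)$ has norm at most $g_2+\sigma$. Apply Plancherel's theorem to (9), with $d$ truncated at time $t$:
$$|u|_t\le\|T\|\|u_0\|+(g_2+\sigma)|d|_t.$$
Together with the first inequality in (18), this gives
$$(1-\Phi)|d|_t\le\rho\|T\|\|u_0\|+\frac{\delta e^{\sigma t}Y(t)}{\sqrt{2\sigma}}.\tag{19}$$

Now split the integral in (9) at $s=\ell:=(32\rho)^{-4}$. By (10) and (18), the part $s\le\ell$ has norm at most
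$$8\rho\ell^{1/4}e^{-\sigma t}Y(t)=\tfrac14e^{-\sigma t}Y(t).$$
By (10) and Cauchy–Schwarz, the part $s>\ell$ has norm at most
$$\Big(\int_\ell^\infty s^{-3/2}ds\Big)^{1/2}e^{-2\sigma t}|d|_t=32\sqrt2\,\rho\,e^{-2\sigma t}|d|_t.$$
Using (19) and the choice of $\delta$,
$$e^{\sigma t}\|u[t]\|\le\Big(1+\frac{46\rho^2}{1-\Phi}\Big)\|T\|\|u_0\|+\frac12Y(t).$$
Since $Y$ is finite and nondecreasing, GES follows with $M=2\|T\|\big(1+46\rho^2/(1-\Phi)\big)$. ∎

**Remark 1.** The condition of [3] reads $2\rho\gamma\tilde L<1$, where $\gamma$ is an input-to-state gain of (4) (see [7]). Constant inputs show that $\gamma\ge\gamma_0$. As $\tilde L>1$, the range in Theorem 2(i) is strictly larger for all parameters.

The inverse kernel is $L(x,y)=-ayJ_1(z)/z$ with $z=\sqrt{a(x^2-y^2)}$. Since $\int_0^\infty J_1(z)^2dz/z=1/2$, monotone convergence gives, as $a\to\infty$,
$$\frac{\|L\|_{L^2}^2}{a}=\int_0^1\!\!\int_0^{x\sqrt a}\sqrt{x^2-z^2/a}\ \frac{J_1(z)^2}z\,dz\,dx\ \longrightarrow\ \frac14.$$
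For fixed $c$, the range in [3] is therefore $O(a^{-1/2})$, and Theorem 2 enlarges it by a factor of order $a$.

### 3.3 Instability results and the critical threshold

We now construct non-decaying solutions of the event-triggered loop itself. The first construction hides the holding error behind a high eigenmode. Such modes are used in [16, Example 3.2] to produce short inter-event times.

**Theorem 3.** *Let $\lambda\ge\pi^2$, $c\ge0$ and $C_1=40\sqrt{10C_0}$. Some closed-loop solution does not converge to zero in each of the following cases:*

*(i) $\eta=0$, with any $\rho>0$;*

*(ii) any $\eta\ge0$, with $\rho g_0>1$, or with $\rho g_0=1$ and $ag_0^2>1/\pi$;*

*(iii) any $\eta\ge0$, with $\rho>C_1\sqrt a$.*

*Proof.* Let $\psi=H(0)=S_{-\lambda}/S_c(1)$. Then $\psi''+\lambda\psi=0$, $\|\psi\|=g_0$, and $\langle k,\psi\rangle=\psi(1)-1$ by (2). For $n$ large enough that $k_n\ne0$ and $\mu_n<0$, set
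$$u[t]=\psi+k_n^{-1}e^{\mu_nt}\phi_n.\tag{20}$$
This solves (1) with the constant input $\psi(1)=\langle k,u[0]\rangle$. It converges to $\psi\ne0$, and
$$d(t)=1-e^{\mu_nt}\in[0,1).$$
For (i) and (ii), it suffices to choose $n$ so that no event occurs along (20).

(i) Since $k_n\to0$, we have $\rho\|u[0]\|\ge1$ for large $n$. When $\eta=0$, the right side of the inequality in (6) is then always at least $1$.

(ii) We have $\|u[t]\|^2\ge g_0^2-\psi_n^2$ and $\psi_n\to0$. If $\rho g_0>1$, then for large $n$ we have $\rho\|u[t]\|\ge1$ for all $t$.

Suppose instead that $\rho g_0=1$ and $ag_0^2>1/\pi$. Since $\sqrt\lambda\ge\pi$ and $S_c(1)\ge1$, we have $\psi(1)\le1/(2\pi)$. By (3),
$$\psi_n/k_n\to-2\psi(1)/a\ge-1/(\pi a)>-g_0^2.$$
For large $n$, it follows that $g_0\|u[t]\|\ge\langle u[t],\psi\rangle\ge g_0^2\,d(t)$. This says $d(t)\le\rho\|u[t]\|$.

(iii) Recall that $\mu_1\ge0$. If $\rho\ge|k_1|$, take $n\ge2$ with $k_n\ne0$ and
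$$u[t]=e^{\mu_1t}\phi_1-(k_1/k_n)e^{\mu_nt}\phi_n.$$
Here $U_0=0$ and $|d(t)|\le|k_1|e^{\mu_1t}\le\rho\|u[t]\|$. No event occurs, and $\|u[t]\|\ge1$.

Now let $\rho<|k_1|$ and $u_0=\phi_1$, and suppose that $u[t]\to0$. We show that $\rho\le C_1\sqrt a$.

*Step 1: bounds on the state and the error.* The maximum $\bar U=\max_j|U_j|$ exists, and $\bar U\ge|k_1|$. We have $\rho\|u[t_j]\|\le2\bar U$ for all $j$, by (8) for $j\ge1$ and by $\rho<|k_1|$ for $j=0$.

Between events, each $u_n$ solves a scalar autonomous equation and is therefore monotone. Hence
$$\|u[t]\|^2\le\|u[t_j]\|^2+\|u[t_{j+1}]\|^2\quad\text{on }[t_j,t_{j+1}),$$
with the last term read as $0$ if $t_{j+1}=\infty$. With (7), this gives
$$\rho\|u[t]\|\le3\bar U,\qquad|d(t)|\le5\bar U,\qquad t\ge0.\tag{21}$$

*Step 2: the control varies slowly.* Extend the solution to $t<0$ by $u[t]=e^{\mu_1t}\phi_1$ and $U_d=0$, so that $d(t)=-k_1e^{\mu_1t}$ there. The extension is a bounded solution of the plant, and $|d|\le5\bar U$ on $\mathbb R$. Sending the initial time in (9) to $-\infty$ gives $U(t)=\int_{\mathbb R}q(t-s)d(s)\,ds$. By Lemma 4,
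$$|U(t+\tau)-U(t)|\le5C_0a\sqrt\tau\,\bar U.$$

Let $\tau_0=(10C_0a)^{-2}$ and choose $j$ with $|U_j|=\bar U$. On $[t_j,t_j+\tau_0]$, the function $U$ has constant sign and modulus at least $\bar U/2$. The same holds for $U_d$, whose values there are samples of $U$ taken in that interval.

*Step 3: the control builds a boundary layer.* Let $n_0=\lceil1/(\pi\sqrt{\tau_0})\rceil$, so that $n_0\le\tau_0^{-1/2}$. For $n\ge n_0$ we have $n^2\pi^2\ge1/\tau_0\ge\lambda$, hence $-n^2\pi^2\le\mu_n\le0$. By (5),
$$|u_n(t_j+\tau_0)|+|u_n(t_j)|\ge\frac{\bar U}2|b_n|\int_0^{\tau_0}e^{-n^2\pi^2s}ds\ge\frac{(1-e^{-1})\bar U}{\sqrt2\,\pi n}\ge\frac{\bar U}{8n}.$$
Take $\ell^2$ norms and use $\sum_{n\ge n_0}n^{-2}\ge1/n_0\ge\sqrt{\tau_0}$. Step 1 gives
$$\frac{5\bar U}\rho\ge\|u[t_j+\tau_0]\|+\|u[t_j]\|\ge\frac{\bar U\tau_0^{1/4}}8.$$
Thus $\rho\le40\tau_0^{-1/4}=C_1\sqrt a$. ∎

**Remark 2.** Part (i) contradicts [3, Theorem 2]. The faulty step there is the passage from (45) to (46). It bounds $e^{\sigma t}\|u[t_j]\|$ by $\sup_{s\le t}e^{\sigma s}\|u[s]\|$, which loses the unbounded factor $e^{\sigma(t-t_j)}$. The dwell-time result of [3] is unaffected. For $\eta=0$ and $2\rho g_\infty<1$, the proof of Theorem 2(i) with $\sigma=0$ still gives Lyapunov stability.

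Theorems 2(ii) and 3(ii) meet when the frequency response peaks at zero.

**Lemma 5.** *If $\lambda\ge9\pi^2$ and $0\le c\le1/2$, then $g_2=g_0$ and $\lambda g_0^2>0.4$.*

*Proof.* We have $S_c(1)^2\le\cosh\sqrt2-1<1.179$ and $1-1/(6\pi)>0.946$. Thus (11) gives $\lambda g_0^2>0.4$.

For $\omega\ge0$, write $\|H(i\omega)\|^2=N(\omega)/P(\omega)$, where $N=\|S_{i\omega-\lambda}\|^2$ and $P=|S_{i\omega+c}(1)|^2$. Let $A,B$ be as in (12) with $y=-\lambda$. Then $B^2-A^2=4\lambda$, $AB=2\omega$, $B\ge6\pi$, and
$$\lambda N(\omega)=\frac{B^2-A^2}{2(B^2+A^2)}\Big(\frac{\sinh A}A-\frac{\sin B}B\Big).\tag{22}$$

*Frequencies $\omega\le50$.* In the product formula for $S_\zeta$, each partial product for $|S_{i\omega-\lambda}(x)|^2$ is a polynomial in $\omega^2$ with nonnegative coefficients. Hence $N$ is a convex function of $\omega^2$.

At $\omega=50$ we have $A\le100/(6\pi)<5.31$, so $2\lambda N(50)<19.2$. Also $2\lambda N(0)>0.946$. Hence $N(50)\le21N(0)$, and convexity gives
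$$N(\omega)\le N(0)(1+\omega^2/125).$$
The product formula also gives
$$P(\omega)\ge P(0)\big(1+\omega^2/(\pi^2+c)^2\big)\ge P(0)(1+\omega^2/125).$$
Therefore $\|H(i\omega)\|\le g_0$.

*Frequencies $\omega\ge50$.* Put $R=\sqrt{2\omega}\ge10$ and $\xi=A/R=R/B\in(0,1)$. By the product formula and (12),
$$P(\omega)\ge|S_{i\omega}(1)|^2\ge\frac{\cosh R-1}{R^2}=\frac{e^R(1-e^{-R})^2}{2R^2}.$$
With (22), this gives
$$\lambda\|H(i\omega)\|^2\le\frac{1-\xi^4}{1+\xi^4}\cdot\frac{R^2e^{-R}}{(1-e^{-R})^2}\Big(\frac{\sinh A}A+\frac1B\Big).\tag{23}$$
We use $(1+2e^{-7})/(1-e^{-10})^2<1.002$ in both cases below.

If $\xi\le0.7$, the last factor in (23) is at most $(1+2e^{-7})e^{0.7R}/(1.4R)$. So (23) is at most $1.002\,Re^{-0.3R}/1.4<0.36$.

If $\xi\ge0.7$, then $A\ge7$ and the last factor is at most $(1+2e^{-7})e^A/(2A)$. So (23) is at most $1.002\,\chi(\xi)\,ze^{-z}$, where
$$z=(1-\xi)R,\qquad\chi(\xi)=\frac{1+\xi}{2\xi}\cdot\frac{1+\xi^2}{1+\xi^4}.$$
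Both factors of $\chi$ decrease on $[0.7,1]$. Moreover $\chi(0.7)<1.46$ and $\chi(0.95)<1.077$.

- For $\xi\ge0.95$, the bound is at most $1.002\cdot1.077/e<0.4$.
- For $0.7\le\xi\le0.95$, we use $36\pi^2\le4\lambda=R^2(1-\xi^4)/\xi^2\le4R^2(1-\xi)/\xi^2$. This gives $z\ge3\pi\xi\sqrt{1-\xi}\ge3\pi\cdot0.95\sqrt{0.05}>2$. The bound is then at most $1.002\cdot1.46\cdot2e^{-2}<0.4$.

In all cases $\lambda\|H(i\omega)\|^2<0.4<\lambda g_0^2$. ∎

**Corollary 2.** *Let $\rho^*$ be the supremum of the thresholds for which the closed loop is GES for some $\eta$. For all $\lambda\ge\pi^2$ and $c\ge0$,*
$$\sqrt a<\frac1{g_2}\le\rho^*\le\min\Big\{\frac1{g_0},\ C_1\sqrt a\Big\}.$$
*If $\lambda\ge9\pi^2$ and $c\le1/2$, the closed loop is GES for some $\eta$ if and only if*
$$\rho<\rho^*=\frac{\sinh\sqrt c}{\sqrt c}\left(\frac{2\lambda}{1-\sin(2\sqrt\lambda)/(2\sqrt\lambda)}\right)^{1/2},\tag{24}$$
*where the first factor is $1$ for $c=0$. Under (24), it is GES for all sufficiently large $\eta$.*

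*Proof.* The bounds follow from Lemma 3 and Theorems 2 and 3. Formula (24) follows from Lemma 5 and (11). The endpoint $\rho=\rho^*$ is excluded by Theorem 3(ii), since $ag_0^2>0.4>1/\pi$. ∎

For $c=0$ and every $\lambda\ge\pi^2$, Corollary 2 and (11) give $\sqrt\lambda<\rho^*<1.55\sqrt\lambda$.

**Remark 3.** If (6) monitors $w$ instead of $u$, the critical threshold is exactly $1/\gamma_0$ for all $\lambda\ge\pi^2$ and $c\ge0$. Indeed, Lemma 2 lets us replace $\|u[t_j]\|$ by $\|w[t_j]\|$ in Lemma 1. The proofs of Theorems 1 and 2(ii) then apply to $w$ and $\tilde h$. The energy gain is now
$$\sup_\omega\Big(\sum_n\frac{b_n^2}{|i\omega+c+n^2\pi^2|^2}\Big)^{1/2}=\gamma_0.$$
Conversely, along (20), $\|w[t]\|$ is at least the distance from $T\psi$ to the line $\mathbb RT\phi_n$. This distance tends to $\|T\psi\|=\gamma_0$, because $T\phi_n\to0$ weakly and $\|T\phi_n\|\ge1$. So no event occurs if $\rho\gamma_0>1$ and $n$ is large.

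## 4 Numerical examples

The values below are evaluations of the formulas above. We first take the example of [3]: $\theta=c=1$ and $\lambda=\pi^2$, for which $\|k\|\approx5.61$.

The choice $\beta=0.07$ made there gives $\rho\approx0.393$, while $k_7\approx-0.352$. Solution (20) with $n=7$ is
$$u(t,x)=\frac{\sin\pi x}{\pi\sinh1}+\frac{\sqrt2}{k_7}e^{-48\pi^2t}\sin7\pi x.$$
Since $\rho\|u[0]\|\ge\rho/|k_7|>1$, the rule of [3] never updates the control. The state converges to a nonzero profile.

The ranges for this example are as follows.

| Result | Range of $\rho$ | Range of $\beta=\rho/\Vert k\Vert$ |
|---|---|---|
| Condition of [3], with the constants reported there | $<0.47$ | $<0.084$ |
| GES for every $\eta>0$, Theorem 2(i) | $<0.92$ | $<0.164$ |
| GES for large $\eta$, Theorem 2(ii) | $\le3.29$ | $\le0.58$ |
| GES for no $\eta$, Theorem 3(ii) | $>5.23$ | $>0.94$ |

Evaluating $\|H(i\omega)\|$ at selected frequencies suggests $g_2\approx0.20$, which would place $\rho^*$ between about $5.0$ and $5.23$. This last estimate is not proved.

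For $\theta=1$, $\lambda=9\pi^2$ and $c=0$, formula (24) gives $\rho^*=3\sqrt2\,\pi\approx13.3$. The condition of [3] requires $\rho<\sqrt3/(2\tilde L)<0.87$.

## 5 Conclusion

The triggering rule of [3] needs to forget the last sampled state. Once it does, it yields a uniform dwell-time and global exponential stability up to a critical threshold of order $\sqrt{(\lambda+c)/\theta}$, for all $\lambda\ge\theta\pi^2$ and $c\ge0$. For $\lambda\ge9\pi^2\theta$ and $c\le\theta/2$, with the forgetting rate free to be chosen, this threshold is given by (24).

Outside that range, we have two-sided bounds on $\rho^*$ but not its value. For large $c$ it is strictly below $1/g_0$, which grows exponentially in $\sqrt c$. The rate $\eta_0$ in (17) is conservative, and the guaranteed dwell-time decreases when $\eta$ is large. The exact threshold for a prescribed forgetting rate and the extension to output feedback remain open.
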